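# Policy Teaching with Little Memory via Lottery Incentives

Claude

*Autonomous unpublished manuscript*

## Abstract

An interested party who attaches payments to the states of a Markov Decision Process cannot teach every policy, however much it spends. It can do more by modifying the state space to carry a record of the past. We ask how large this record must be to match the cost of remembering everything, with no punishments and no view of the agent's actions. Recording just the previous state takes $n$ memory states in an $n$-state environment. We show that polylogarithmically many suffice, and we determine the worst-case number up to constant factors. At any fixed, sufficiently small relative slack, it is $\Theta((|A|+\log n)\log n)$ for randomized memory, for up to a small power of $n$ actions. It is $\Theta(\log^{|A|}n)$ for deterministic memory and a fixed number $|A|$ of actions. The constructions use rare large prizes, which we prove necessary. They also support active indirect elicitation when rewards are unknown.

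## Introduction

Incentives often rely on a small record of past behavior. A café stamps a card. A web site awards a badge. A retailer hands out a coupon whose value depends on the next purchase. In each case, an interested party keeps far less than the agent's history, and pays according to the record and the agent's present situation.

Zhang and Parkes (2008) study policy teaching with no such record. Their payments depend on the current state, are nonnegative, and are limited in expected discounted total. In a footnote they observe that some policies cannot be strictly induced in this way: in a two-state world, no reward makes an agent strictly prefer staying to moving in both states. They also name the state space as a lever for environment design, but keep it fixed in their analysis.

This lever repairs their example, since a party that remembers the previous state can pay for staying. In general, however, that repair multiplies the number of states by $n=|S|$. We ask: *how many copies of each state must be created before state payments teach as cheaply as arbitrary history-dependent payments?*

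The answer is polylogarithmic in $n$, provided we give up a little of the slack by which the agent prefers the target policy. The party prints a few lottery tickets, each listing a prize for every next state, and remembers only which ticket the agent holds. The tickets are drawn without looking at the transitions, the rewards, or the target. If they may be handed out at random, $O((|A|+\log n)\log n)$ suffice. If they must be handed out deterministically, each action costs a further logarithmic factor. Matching lower bounds hold for every use of the memory, including records kept over many steps.

## Related work

Zhang and Parkes (2008) and Zhang, Parkes, and Chen (2009) give a linear program and elicitation methods for memoryless teaching. Abel et al. (2021) study what Markov rewards can express, and Toro Icarte et al. (2018) specify rewards by finite automata. Our incentives are such automata, constrained by a budget and reading only states.

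In hidden-action principal-agent MDPs, the principal offers a separate contract at each state (Ivanov et al. 2024) or history (Bollini et al. 2024). In our terms this uses at least $n$ memory states. We know of no earlier sublinear bound that preserves cost. Our Lemma 1 is a promised-value argument in the style of Spear and Srivastava (1987). We also use the standard sparsity of optimal contracts (see Dütting, Roughgarden, and Talgam-Cohen 2019).

Two techniques come from further afield. Reciprocals of uniform random variables are used in priority sampling (Duffield, Lund, and Thorup 2007) and precision sampling (Andoni, Krauthgamer, and Onak 2011). Our lower bound follows the plan of the $\Omega(\log^2 n)$ bound for radio broadcast (Alon et al. 1991): random sets at many scales, a correlation inequality, and a union bound. Here the argument must handle arbitrary nonnegative prize vectors, their mixtures, and several scales at once.

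## The Model

The agent faces a finite MDP $M=\{S,A,R,P,\gamma\}$ with state rewards $R$, discount $\gamma\in(0,1)$, and start state $s_0$. Let $n=|S|\ge2$ and $d=|A|-1\ge1$. As in Zhang and Parkes (2008), the agent plans optimally for its reward plus the incentive on offer.

Fix a target policy $\pi_T$. Let $p_s$ be the next-state distribution of the target action at $s$, and $q_{s,1},\dots,q_{s,d}$ those of the other actions. Write $V_R=(I-\gamma P_{\pi_T})^{-1}R$.

**Definition 1.** A *memory incentive* consists of a countable set $\mathcal M$, an initial element $m_0$, update probabilities $\tau(m'\mid m,s)$, and bounded payments $\Delta(m,s)\ge0$. Its *size* is $|\mathcal M|$. It is *deterministic* if $\tau$ takes only the values 0 and 1. The agent plans in the fully observed MDP on $\mathcal M\times S$ with transitions $\tau(m'\mid m,s)P(s,a,s')$ and rewards $R(s)+\Delta(m,s)$.

The expected discounted payment under $\pi_T$ is the unique bounded solution of

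$$U(m,s)=\Delta(m,s)+\gamma\,p_s\cdot u_{m,s},\qquad u_{m,s}=\sum_{m'}\tau(m'\mid m,s)\,U(m',\cdot).\tag{1}$$

Call $(m,s)$ *reachable* if some actions lead to it from $\{m_0\}\times S$.

**Definition 2.** The *cost* of a memory incentive is $U(m_0,s_0)$, and its *stake* is $\sup U$. It has *slack* $\epsilon$ if, for all reachable $(m,s)$ and all $a$,

$$(p_s-q_{s,a})\cdot(V_R+u_{m,s})\ge\epsilon.\tag{2}$$

Positive slack makes $\pi_T$ uniquely optimal at all reachable pairs. At size one, these are the spending measure and strict inverse reinforcement learning constraints of Zhang and Parkes. The *relative slack* is the ratio of slack to stake.

## The case with known rewards

**Theorem 1.** *Suppose a memory incentive of any size has slack $\epsilon$, cost at most $D$, and stake at most $B$. For every $\eta\in(0,1/2]$, slack $\epsilon-\eta B$ and cost at most $D$ are achieved by:*

*(a) a memory incentive with stake $O(B\frac n\eta\log\frac n\eta)$ and size*
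$$O\!\left(\frac1\eta\Big(|A|\log\frac1\eta+\log n\Big)\log\frac n\eta\right);$$

*(b) a deterministic memory incentive of size at most $C\log^{|A|}n$, where $C$ depends only on $|A|$ and $\eta$.*

We first show that nothing older than the previous state is worth remembering.

**Lemma 1.** Under the hypothesis of Theorem 1, the following system in $w\in\mathbb R^S$ and $f_s\in[0,B]^S$ has a solution with $w\le B$:

$$w(s)=p_s\cdot(f_s+\gamma w),\qquad \gamma w(s_0)\le D,\qquad (p_s-q_{s,a})\cdot(V_R+f_s+\gamma w)\ge\epsilon\quad\forall s,a.\tag{3}$$

*Proof.* Let $u_s$ minimize $p_s\cdot u$ over the closure of $\{u_{m,s}:(m,s)\text{ reachable}\}\subseteq[0,B]^S$. Put $w(s)=p_s\cdot u_s$. By (1), $U(m,s)\ge\gamma w(s)$ at reachable pairs. Hence $\gamma w(s_0)\le D$, and $u_s(s')\ge\gamma w(s')$ at every possible successor $s'$ of $s$. Let $f_s=u_s-\gamma w$ on these successors and $f_s=0$ elsewhere. Inequality (2) passes to the closure, giving (3). ∎

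We next replace the $n$ vectors $f_s$ by a few shared ones. A *ticket* is a nonnegative vector indexed by states.

**Definition 3.** Tickets $G_1,\dots,G_k$ form an *$\eta$-cover* if, for every $s$ and $f\in[0,1]^S$, some convex combination $F$ of $0,G_1,\dots,G_k$ satisfies

$$p_s\cdot F\le p_s\cdot f,\qquad (p_s-q_{s,a})\cdot F\ge(p_s-q_{s,a})\cdot f-\eta\quad\forall a.\tag{4}$$

The cover is *pure* if $F$ can always be taken from $\{0,G_1,\dots,G_k\}$.

**Lemma 2.** A solution of (3) and an $\eta$-cover with $k$ tickets yield a memory incentive of size $k+1$, cost at most $D$, and slack $\epsilon-\eta B$. It is deterministic if the cover is pure.

*Proof.* Put $G_0=0$ and $m_0=0$. Apply (4) to $f_s/B$, let $\beta_s$ be the resulting weights, and put $F_s=B\sum_m\beta_s(m)G_m$. Define

$$\tau(m'\mid m,s)=\beta_s(m'),\qquad \Delta(m,s)=BG_m(s)+\gamma\,p_s\cdot(f_s-F_s)\ge0.$$

Substitution in (1) gives $U(m,s)=BG_m(s)+\gamma w(s)$ and $u_{m,s}=F_s+\gamma w$. The claims follow from (3) and (4). ∎

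### Randomized memory

An *$L$-lottery* is a random ticket with independent entries $\min(L,1/\xi)$, where $\xi$ is uniform on $(0,1)$. An entry is at least $x$ with probability $\min(1,1/x)$ for $0<x\le L$. Its mean is $\Lambda=1+\ln L$.

Put $\delta=\eta/2$, and choose $L=O(\frac n\eta\log\frac n\eta)$ with $L\ge10n\Lambda/\delta$. Write $b_+$ and $b_-$ for the positive and negative parts of a vector $b$.

**Lemma 3.** If $\|b_+\|_1\ge\delta$ and $\|b_-\|_1\le2$, an $L$-lottery $G$ has $b\cdot G>0$ with probability at least $\delta/(40\Lambda)$.

*Proof.* By Markov's inequality, $b_-\cdot G\le4\Lambda$ with probability at least $1/2$. The entries $b(i)\ge\delta/(2n)$ sum to at least $\delta/2$. For each of them, $b(i)G(i)\ge5\Lambda$ with probability $\min(1,b(i)/(5\Lambda))$. One of these events therefore occurs with probability at least $1-e^{-\delta/(10\Lambda)}\ge\delta/(20\Lambda)$. This is independent of $b_-\cdot G$, since $b_+$ and $b_-$ have disjoint supports. ∎

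*Proof of Theorem 1(a).* Let $\mathcal N$ consist of the nonnegative $\lambda\in\mathbb R^d$ whose entries are multiples of $\delta/d$ and sum to at most $1+\delta$. Then $|\mathcal N|\le\binom{\lfloor d/\delta\rfloor+2d}{d}\le(3e/\delta)^d$.

For a state $s$ and $\lambda\in\mathcal N$, write $p=p_s$ and $q_\lambda=\sum_a\lambda_aq_{s,a}$. Let $t^*$ be the least $t\ge0$ with $\|(tp-q_\lambda)_+\|_1\ge\delta$. Draw

$$k=\lceil(40\Lambda/\delta)\ln(2n|\mathcal N|)\rceil$$

independent $L$-lotteries. By Lemma 3 and a union bound, with probability at least $1/2$ every pair $(s,\lambda)$ has a ticket with $q_\lambda\cdot G_m<t^*p\cdot G_m$. We show that such tickets form an $\eta$-cover.

Fix $s$ and $f\in[0,1]^S$, and let $\alpha=p\cdot f$. If $\alpha=0$, take $F=0$. Otherwise put $G'_m=\alpha G_m/(p\cdot G_m)$. For $\lambda\in\mathcal N$, the number $t=(q_\lambda\cdot f+\delta)/\alpha$ satisfies $(tp-q_\lambda)\cdot f=\delta$, so $t\ge t^*$. Thus some $m$ has $q_\lambda\cdot G'_m\le q_\lambda\cdot f+\delta$.

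Any probability vector $\lambda'$ rounds up to some $\lambda\in\mathcal N$. For the corresponding $m$, nonnegativity gives

$$q_{\lambda'}\cdot G'_m\le q_\lambda\cdot G'_m\le q_{\lambda'}\cdot f+2\delta.$$

By the minimax theorem, one convex combination $F$ of the $G'_m$ has $q_{s,a}\cdot F\le q_{s,a}\cdot f+\eta$ for all $a$. Also $p\cdot F=\alpha$, so (4) holds. Since $p\cdot G_m\ge1\ge\alpha$, the vector $F$ is a convex combination of $0,G_1,\dots,G_k$. Lemmas 1 and 2 now give the incentive, with stake at most $(L+1)B$. ∎

### Deterministic memory

Now a single ticket must deter all $d$ deviations. We show that $d$ well-placed prizes suffice, and that each appears with probability of order $1/\log n$.

*Proof of Theorem 1(b).* Constants here may depend on $|A|$ and $\eta$. Put $\delta=\eta/(6d+3)$ and $\kappa=\delta/(2|A|\Lambda)$, choosing $L=O(n\log n)$ so that $\kappa L>n/\delta$. A *component* is zero with probability $1/2$, and otherwise is $\kappa$ times an $L$-lottery. Each ticket is the sum of $d$ independent components.

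*Types.* Fix $s$ and omit it from the notation. Consider successors $i$ with $p(i)\ge\delta/n$ and $q_a(i)\le p(i)/\delta$ for all $a$. The *type* $z$ of such an $i$ is the vector $(q_a(i)/p(i))_a$, rounded up to multiples of $\delta$. There are at most $K=(\delta^{-2}+2)^d$ types. Call a type *heavy* if its $p$-mass is at least $\delta/K$. Successors without a heavy type have total $p$-mass at most $(d+2)\delta$.

*Requests.* A request to a component $G$ is either that it be zero, or a pair $(z,x)$ with $z$ heavy and $x\in[4\delta,1]$ a multiple of $\delta$. The pair is *met* if some $i$ of type $z$ has

$$p(i)G(i)\in[x-\delta,x],\qquad \sum_{j\ne i}\Big(p(j)+\sum_aq_a(j)\Big)G(j)\le\delta.\tag{5}$$

Fix $i$ and condition on $G\neq0$. The first event has probability $\kappa p(i)\big(\frac1{x-\delta}-\frac1x\big)\ge\kappa\delta p(i)$. The second is independent of the first, and has probability at least $1/2$ by Markov's inequality. Since $x-\delta>\delta$, at most one $i$ satisfies (5). Each request is therefore met with probability at least $\kappa\delta^2/(4K)=\Omega(1/\log n)$.

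Over all states there are $O(n)$ lists of $d$ requests. Hence, with positive probability, $O(\log^{d+1}n)$ independent tickets include one meeting each list.

*These tickets form a pure cover.* Given $f$, let $c_z$ be the sum of $p(i)f(i)$ over successors of heavy type $z$. Then $c\ge0$ and

$$\sum_zc_z\le p\cdot f,\qquad\sum_zc_z(1-z_a)\ge(p-q_a)\cdot f-(d+3)\delta\quad\forall a.\tag{6}$$

Replace $c$ by a vertex minimizing $\sum_zc_z$ subject to $c\ge0$ and the last $d$ inequalities. It still satisfies (6) and has at most $d$ nonzero entries. Assign one component to each entry, and request zero from any spare components.

If $c_z<5\delta$, request zero. Otherwise request $(z,x)$, where $x$ is the largest multiple of $\delta$ not exceeding $c_z-\delta$, so that $p(i)G(i)\in[c_z-3\delta,c_z-\delta]$. In either case, using $q_a(i)\le z_ap(i)$ and $1-z_a\le1$, the component satisfies

$$p\cdot G\le c_z,\qquad(p-q_a)\cdot G\ge c_z(1-z_a)-5\delta.$$

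Summing and applying (6) gives (4), with loss $(6d+3)\delta=\eta$. Apply Lemmas 1 and 2. ∎

### Matching lower bounds

An *$\epsilon$-instance* is an MDP with $|R|\le1$ and a target for which some memory incentive has slack $\epsilon$, stake at most 1, and cost 0. Call an incentive *cheap* if it has positive slack and cost at most $\epsilon$.

**Theorem 2.** *For all sufficiently large $n$:*

*(a) If $\epsilon\le10^{-4}$ and $|A|/\epsilon\le n^{1/30}$, there is an $n$-state $\epsilon$-instance in which every cheap incentive has size $\Omega(\epsilon^{-1}(|A|+\log n)\log n)$.*

*(b) For fixed $|A|$ and fixed $\epsilon\le10^{-4}/d$, there is an $n$-state $\epsilon$-instance in which every cheap deterministic incentive has size $\Omega(\log^{|A|}n)$.*

For fixed $\epsilon$, both bounds match Theorem 1 with $\eta=\epsilon/2$. For fixed $|A|$, part (a) also matches in its dependence on $\epsilon$.

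**The environment.** Let $r=1$ in part (a) and $r=d$ in part (b), and put $g=d-r$. There is a set $O$ of $N$ *outcome* states. Write $\mu_X$ for the uniform distribution on $X\subseteq O$, and $\mu=\mu_O$.

There are also states `sink`, `pit`, `treat`, and `goal`, with rewards $0$, $-1$, $1/2$, and $(4r+4)\epsilon$. All other rewards are zero. At these four states and at outcomes, the target action leads to `sink`. Any action not otherwise specified leads to `pit`.

Each of $J$ *test* states carries nonempty sets $X_1,\dots,X_r\subseteq O$, to be chosen later, of sizes between $g$ and $\epsilon N/r$. Its actions are as follows.

- The target action has distribution $p=(1-2r\epsilon)\mu+2\epsilon\sum_j\mu_{X_j}$.
- For each $j\le r$, a *shirking* action differs from $p$ by moving the mass $2\epsilon\mu_{X_j}$ to `treat`.
- If $g\ge1$, split $X_1$ into $g$ nonempty parts of size at most $2|X_1|/g$. The action for part $Y$ draws from $\mu_Y$ with probability $\epsilon$, and otherwise leads to `sink`.

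The agent starts at the beginning of a corridor of $J$ states. The target action advances along the corridor and finally to `goal`. A second action exits from the $j$th corridor state to the $j$th test. Choose $\gamma$ with $\gamma^{J+1}\ge1/2$.

This is an $\epsilon$-instance. Remember the previous state, and pay 1 for moving from a test into one of its sets. The stake is 1, the cost is 0, and each test has slack $\epsilon$. A test is worth at most $(2r+1)\epsilon$, while advancing in the corridor is worth at least $(2r+2)\epsilon$. Actions leading to `pit` lose at least 1.

**Lemma 4.** Given a cheap incentive, let $G_m$ be the restriction of $U(m,\cdot)$ to $O$. For each test, some convex combination $F$ of the $G_m$ satisfies

$$\mu\cdot F\le36r\epsilon,\qquad\mu_{X_j}\cdot F>\tfrac12\quad\forall j,\qquad gF(i)\le36r|X_1|\quad\forall i\in X_1.$$

If the incentive is deterministic, $F$ is one of the $G_m$.

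*Proof.* The agent's optimal value at the start is at most $(4r+5)\epsilon\le9r\epsilon$. Walking to test $x$ and then complying earns at least $\frac12\mathbb E[p\cdot u_{m,x}]$, where $m$ is the memory on arrival. So some reachable $(m,x)$ has $p\cdot u_{m,x}\le18r\epsilon$. Let $F$ be this $u_{m,x}$ restricted to $O$. The first claim follows from $p\ge\mu/2$. The second follows from (2) for the shirking actions. For a part $Y$, (2) gives $\mu_Y\cdot F\le18r$, which implies the third. ∎

A useful ticket must therefore be far above its average on a test set. We show that a ticket can do this for random sets at only a few scales. Put $\theta=1/(288r\epsilon)\ge32$. The *excess* $\mathrm{ex}_\ell(G,X)$ is the least number of elements whose deletion from $X$ makes

$$\sum_{i\in X}G(i)\le\theta\,2^\ell\,(\mu\cdot G).\tag{7}$$

For $2^\ell\le N$, a *random set at scale $\ell$* contains each outcome independently with probability $2^\ell/N$.

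**Lemma 5.** For any ticket $G$ and random sets $X^\ell$ at scale $\ell$,
$$\Pr[\mathrm{ex}_\ell(G,X^\ell)\ge1]\le1/\theta,\qquad\sum_\ell\mathbb E\,\mathrm{ex}_\ell(G,X^\ell)\le160/\theta.$$

*Proof.* The case $G=0$ is trivial, so assume $\mu\cdot G=1$. The first claim is Markov's inequality. Let $h=\theta2^\ell$ and

$$\phi_\ell=2^\ell\,\mu\cdot\min(1,G^2/h^2)=\theta^{-1}\mu\cdot\min(h,G^2/h),$$

with operations taken entrywise. Summing two geometric series at each entry gives $\sum_\ell\phi_\ell\le4/\theta$.

If the excess is at least $j$, then $W=\sum_{i\in X^\ell}\min(G(i),h/j)\ge h$. Indeed, either $j$ entries reach $h/j$, or deleting those that do leaves a sum above $h$. The variable $W$ has mean at most $2^\ell\le h/2$ and variance $v\le\min(2^\ell h/j,\ h^2\phi_\ell)$. For $j=1$, Chebyshev's inequality gives $\Pr[W\ge h]\le4\phi_\ell$.

For $j\ge2$ we use Bennett's inequality (1962): a sum of independent variables in $[0,b]$ with total variance $v$ exceeds its mean by $a$ with probability at most $(ev/(ab))^{a/b}$. Take $a=h/2$ and $b=h/j$. The base is at most $\min(1/4,\,2ej\phi_\ell)$, so $\Pr[W\ge h]\le2ej\phi_\ell\,4^{1-j/2}$. Summing over $j$ bounds the expected excess by $(4+12e)\phi_\ell\le40\phi_\ell$. ∎

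*Proof of Theorem 2.* Let $N=\lfloor n^{1/5}\rfloor$ and $I=\{\ell\in\mathbb Z:N^{1/4}\le2^\ell\le N^{1/2}\}$. Put $k=\lfloor\max(k_1,k_2)\rfloor$, where

$$k_1=\frac12\Big(\frac{\theta|I|}{160}\Big)^r\log_2N,\qquad k_2=\frac{\theta|I|}{160}\cdot\frac g{288}.$$

Since $|I|=\Theta(\log n)$, it suffices to rule out size $k$. Smaller sizes are covered by repeating tickets.

*Hard tests.* Fix $k$ tickets and scales $(\ell_1,\dots,\ell_r)\in I^r$. Call $(X_1,\dots,X_r)$ *hard* if $2^{\ell_j-1}\le|X_j|\le2^{\ell_j+1}$ for all $j$, and one of the following holds, with excess on $X_j$ measured at scale $\ell_j$:

1. No ticket has positive excess on all $r$ sets.
2. $r=1$, and the excesses of the tickets sum to at most $g/144$.

No test is hard for the tickets of a cheap incentive of the kind considered. Take $F$ from Lemma 4, so that $\theta2^{\ell_j}\mu\cdot F\le|X_j|/4$, while $F$ sums to more than $|X_j|/2$ on $X_j$. In part (b), $F$ is therefore a ticket with positive excess on every set, and $g=0$.

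In part (a), let $E$ be the total excess. Deleting at most $E$ elements makes (7) hold for every ticket, and hence for $F$. The deleted entries of $F$ sum to more than $|X_1|/4$. Thus $E\ge1$, and the last bound in Lemma 4 gives $E>g/144$.

*Random tests are sometimes hard.* Draw the sets independently at their scales. Suppose $k\le k_1$, and let $\rho_m\le1/2$ be the probability that ticket $m$ has positive excess on all sets. By Lemma 5, $\rho_m$ sums over $I^r$ to at most $(160/\theta)^r$. Some choice of scales thus has $\sum_m\rho_m\le\frac12\log_2N$. Decreasing events in a product measure are positively correlated (Harris 1960), so condition 1 has probability at least

$$\prod_m(1-\rho_m)\ge4^{-\sum_m\rho_m}\ge1/N.$$

Otherwise $k\le k_2$, which forces $r=1$. At some scale the expected total excess is at most $g/288$, so condition 2 has probability at least $1/2$.

By Chernoff's bound, the size conditions fail with probability at most $2r\exp(-N^{1/4}/8)\le1/(2N)$. Every family of $k$ tickets therefore has scales at which a random tuple is hard with probability at least $1/(2N)$.

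*One environment defeats every family.* For each choice of scales, draw $2rkN^3$ tuples, and make a test of each that meets the size conditions. At fixed scales, hardness depends on the tickets only through the $rk$ linear threshold functions (7). There are at most $2^{N^2}$ threshold functions on $\{0,1\}^N$ for $N\ge2$ (see Muroga 1971). The probability that some family has no hard test is thus at most

$$|I|^r\,2^{rkN^2}e^{-rkN^2}<1.$$

For large $n$, the hypotheses give $J\le N^4$ and $g\le|X_j|\le\epsilon N/r$. The environment has $2J+N+4\le n$ states, and we pad it with copies of `sink`. ∎

The corridor requires a patient agent. If instead a budget of $9r\epsilon$ must hold from every start state, the corridor can be deleted. Lemma 4 then follows directly from (1), and the same bounds hold for every $\gamma\ge1/2$.

## The case with unknown rewards

A cover serves all payment vectors at once, so the tickets can be printed before anything is learned about the agent. We combine this with the centroid method of Zhang and Parkes (2008), under their assumption that the agent's policy is observed each round. Fix $\epsilon\le B$ and put $\delta=\epsilon(1-\gamma)/16$.

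**Algorithm 1** Elicitation with small memory

1. Fix an $\eta$-cover with $\eta=\epsilon/(4B)$.
2. Let $\mathcal K$ be the set of rewards bounded by $R_{max}+\delta$ for which (3) is solvable with slack $\epsilon/2$.
3. Solve that system for the centroid $\widehat R$ of $\mathcal K$, and offer the incentive from Lemma 2.
4. If the agent follows $\pi_T$, stop. Otherwise intersect $\mathcal K$ with the halfspace $\{\psi\le\epsilon/8\}$ defined below, and return to step 3.

**Theorem 3.** *Suppose $|R|\le R_{max}$ and some memory incentive has slack $\epsilon$, cost at most $D$, and stake at most $B$. Algorithm 1 induces $\pi_T$ within $O(n\log(2+R_{max}/\delta))$ rounds. Every offer costs at most $D$ and has the size given by Theorem 1, in either the randomized or the deterministic version.*

*Proof.* The set $\mathcal K$ is convex, being a projection of a polyhedron. Changing $R$ by at most $\delta$ in each entry changes each slack by at most $2\delta/(1-\gamma)=\epsilon/8$. By Lemma 1, $\mathcal K$ contains the cube of radius $\delta$ around $R$.

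In the offered incentive, $m$ affects only the current payment. So neither the optimal actions nor the left side of (2) depend on $m$. If the agent deviates, its actions give an optimal policy $\pi'\ne\pi_T$ on $S$.

For a reward $R'$, let $\psi(R')$ be the average of the left side of (2) over the deviations of $\pi'$, weighted by the discounted occupancies of $\pi'$ from a uniform start. This is a known affine function. By telescoping the Bellman equations, it is a positive multiple of the value of $\pi_T$ minus that of $\pi'$.

Hence $\psi(R)\le0$, while $\psi(\widehat R)\ge\epsilon/4$ by Lemma 2. The cut keeps the cube and removes the centroid. A halfspace missing the centroid of a convex body contains at most a $1-1/e$ fraction of its volume (Grünbaum 1960). Comparing volumes gives the bound. ∎

## Generalizing to other limits on spending

So far only expected spending has been limited, and the stake in Theorem 1(a) is nearly linear in $n$. This is unavoidable: with a constant cap on the stake, the memory must be linear.

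**Theorem 4.** *For fixed $\epsilon\le10^{-4}$, there are two-action $\epsilon$-instances in which a cheap incentive of size $k$ and stake $B'$ must have $kB'=\Omega(n)$.*

*Proof.* Use the environment above with $r=1$. Let $Q\in[1/\epsilon,2/\epsilon]$ be a power of two, and let $O$ be the largest vector space over $\mathbb F_Q$ with $3N+4\le n$. Make one test for each hyperplane $X$ through the origin. There are between $N/Q$ and $N$ of these.

The functions $Q\mathbf 1_X-1$ are orthogonal in $L^2(\mu)$, with squared norm $Q-1$. For each ticket $G$ of Lemma 4, Bessel's inequality gives

$$\sum_X(\mu_X\cdot G-\mu\cdot G)^2\le Q\,\mu\cdot G^2\le QB'\,\mu\cdot G.$$

At each test, Lemma 4 gives $\mu_X\cdot F-2\mu\cdot F>1/4$, so some ticket satisfies the same inequality. Its term in the sum exceeds $(\mu\cdot G+1/4)^2\ge\mu\cdot G$. Each ticket thus serves at most $QB'$ tests, and $kB'\ge N/Q^2=\Omega(n)$. ∎

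At the other extreme, we may drop all limits on spending. The condition below is the usual test for implementability under moral hazard (Hermalin and Katz 1991).

**Theorem 5.** *Some memory incentive has positive slack if and only if no $p_s$ lies in the convex hull of $q_{s,1},\dots,q_{s,d}$. In that case size $|A|$ suffices. For $|A|\ge3$ and $n\ge3$, a deterministic incentive can require size $n$.*

*Proof.* Necessity follows from (2). For sufficiency, choose $u_s$ with $(p_s-q_{s,a})\cdot u_s>0$ for all $a$. Only the projection of $u_s$ onto the span of these $d$ differences matters. A generic subspace of dimension $\min(d,n)$ projects onto all $n$ spans, so we may take every $u_s$ in it.

Scale the $u_s$ until (2) holds with positive slack, and enclose them in a simplex with at most $d+1$ vertices $G_m$. Let $\tau(\cdot\mid m,s)$ be the barycentric coordinates of $u_s$, and put $\Delta(m,s)=G_m(s)-\gamma p_s\cdot u_s$. Then $U(m,\cdot)=G_m$. Adding a large constant to every $G_m$ and $u_s$ makes $\Delta\ge0$.

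For the last claim, let $R=0$ and support all transitions on three states, with each $p_s$ uniform. Vectors on these states, modulo constants, form a plane. Two small perturbations of $p_s$, repeated if there are more actions, confine $u_{m,s}$ to any chosen open convex sector of angle below $\pi$. Choosing $n$ disjoint sectors forces $n$ distinct vectors $U(m,\cdot)$. ∎

In particular, the constant in Theorem 1(b) must depend on $\eta$. We have not determined that dependence, nor whether the factor $\log(1/\eta)$ multiplying $|A|$ in Theorem 1(a) is needed.

## Conclusions

For a fixed number of actions and fixed relative slack, $O(\log\log n)$ bits of memory let state payments teach as cheaply as the entire history would. At small slack, the worst-case number is $2\log_2\log n+O(1)$ bits with randomization and $|A|\log_2\log n+O(1)$ without. The saving depends on an agent who values rare large prizes at their expectation.
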